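# A short proof of the linear limit of kernel density principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel density principal component analysis (KDPCA) describes a dataset by the ridges of the logarithm of a Gaussian kernel density estimate. By a theorem of Pulkkinen, these ridges tend to the linear principal component hyperplanes as the bandwidth $h$ grows. However, the existing proof is long and depends on a topological existence theorem. In this paper, both halves of the theorem are derived from one Lipschitz estimate for the projection onto a weighted principal component hyperplane. The argument also gives the rate $O(h^{-2})$, which cannot be improved in general. The original statement is phrased for the ridges of the density itself, which are there identified with those of its logarithm. We show that one half of it fails if the logarithm is really omitted, and we prove a corrected version for that case as well.

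**Keywords** Principal component analysis · Kernel density · Ridge · Large bandwidth · Contraction mapping

## 1 Introduction

Multivariate data often concentrates near a set of low dimension. When this set is flat, it can be found by *principal component analysis* (PCA, e.g. Jolliffe 1986). When it is curved, it can be estimated by a *ridge* of the density of the data (Ozertem and Erdogmus 2011; Genovese et al. 2014). The *kernel density principal component analysis* (KDPCA) of Pulkkinen (2016) takes the latter approach with a Gaussian kernel density $\hat p_h$.

The main theorem of Pulkkinen (2016, Theorem 3.3) connects the two methods. It states that, on every compact set, the $r$-dimensional ridge set converges to the $r$-dimensional PCA hyperplane as $h\to\infty$. A limit of the same kind for kernel PCA, which is a different method, is given by Alvarez (2026).

The theorem has two halves: every ridge point is near the hyperplane, and every point of the hyperplane is near a ridge point. The original proof, which is the only one known to us, takes five lemmata. It obtains the first half by contradiction, and the second by constructing a moving frame and applying a theorem on zeros of vector fields. The general stability theorem for ridges (Genovese et al. 2014, Theorem 4) offers no direct shortcut. It requires a gap between Hessian eigenvalues, whereas the Hessian of $h^2\log\hat p_h$ tends to $-I$.

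This paper gives a short proof that treats both halves together. As observed by Pulkkinen (2016, Theorem 3.1), a ridge point lies on the PCA hyperplane of the sample weighted by the kernels at that point. These weights depend on the point $x$ and on $h$ only through the small vector $(x,1)/h^2$. Consequently, the weighted hyperplane is close to the unweighted one, which gives the first half. It also moves slowly with $x$, so that projecting a given point onto it defines a contraction. The fixed point of this contraction gives the second half.

One point in the statement needs care. The algorithm and the limit arguments of Pulkkinen (2016) use the ridges of $\log\hat p_h$. The theorem is printed for the ridges of $\hat p_h$, because Lemma 3.1 of that paper asserts that the two are equal. That equality does not hold in general (Zhai et al. 2023, Example 8). We prove the theorem in full for $\log\hat p_h$. For $\hat p_h$ itself, we prove the second half in full, give a counterexample to the first half, and show that the first half holds within an explicit distance of the hyperplane.

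Definitions are collected in Sect. 2, and the proof is given in Sect. 3. Section 4 deals with the density without the logarithm. The argument is compared with earlier ones in Sect. 5, and conclusions are drawn in Sect. 6. The Appendix contains the proof of the theorem in Sect. 4, on which the main result does not depend.

## 2 The linear PCA and ridge sets

Throughout, we fix a sample $y_1,\dots,y_n\in\mathbb R^d$ with $n\ge2$ and an integer $0\le r<d$. The eigenvalues of a symmetric matrix $A$ are written as $\lambda_1(A)\ge\dots\ge\lambda_d(A)$. When $\lambda_r(A)>\lambda_{r+1}(A)$, the eigenvectors of the $r$ greatest eigenvalues span a well-defined subspace, which we call the *leading eigenspace* of $A$. For $r=0$, the leading eigenspace is $\{0\}$.

The sample mean and covariance are

$$\hat\mu=\frac1n\sum_{i=1}^n y_i,\qquad \hat\Sigma=\frac1{n-1}\sum_{i=1}^n(y_i-\hat\mu)(y_i-\hat\mu)^T .$$

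The following assumption is in force in the rest of the paper. It is void for $r=0$.

**Assumption 2.1** $\lambda_1(\hat\Sigma)>\lambda_2(\hat\Sigma)>\dots>\lambda_{r+1}(\hat\Sigma)$.

The *PCA hyperplane* is $S=\hat\mu+\operatorname{span}(v_1,\dots,v_r)$, where $v_i$ is a unit eigenvector for $\lambda_i(\hat\Sigma)$. All our statements are invariant under translations. We therefore take $\hat\mu=0$, so that $S$ is the leading eigenspace of $\hat\Sigma$.

The Gaussian kernel density with bandwidth $h>0$ is

$$\hat p_h(x)=\frac{1}{n(2\pi h^2)^{d/2}}\sum_{i=1}^n\exp\left(-\frac{\|x-y_i\|^2}{2h^2}\right). \tag{1}$$

Ridges are defined as in Pulkkinen (2016).

**Definition 2.1** The *ridge set* $\mathcal R^r_f$ of a smooth function $f:\mathbb R^d\to\mathbb R$ consists of the points $x$ at which $A=\nabla^2f(x)$ satisfies

$$\lambda_1(A)>\dots>\lambda_{r+1}(A), \tag{2a}$$

$$\lambda_{r+1}(A)<0, \tag{2b}$$

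$$\nabla f(x)\text{ lies in the leading eigenspace of }A. \tag{2c}$$

Distances between sets are measured by

$$\operatorname{dist}(S_1,S_2)=\sup_{x\in S_1}\inf_{y\in S_2}\|x-y\|,$$

which is taken to be zero when $S_1$ is empty.

We use two textbook results. The first is Weyl's inequality (e.g. Horn and Johnson 2013, Sect. 4.3) in the form $|\lambda_i(A)-\lambda_i(A')|\le\|A-A'\|_F$, where $A,A'$ are symmetric and $\|\cdot\|_F$ is the Frobenius norm. It serves only to show that eigenvalues are continuous. The second is the contraction principle: a map of a closed ball into itself with Lipschitz constant less than one has a fixed point.

## 3 The linear limit of kernel density PCA

In this section we prove the main theorem. We first express the ridge conditions in terms of a family of hyperplanes that does not depend on $h$, and then apply one estimate for this family twice.

**Theorem 3.1** *For every compact set $U\subset\mathbb R^d$ there exist $C,h_0>0$ such that*

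$$\operatorname{dist}(\mathcal R^r_{\log\hat p_h}\cap U,\;S)\le\frac{C}{h^2}
\quad\text{and}\quad
\operatorname{dist}(S\cap U,\;\mathcal R^r_{\log\hat p_h})\le\frac{C}{h^2} \tag{3}$$

*for all $h\ge h_0$.*

In particular, both distances are eventually smaller than any given $\varepsilon>0$, which is the conclusion in Pulkkinen (2016). The further hypothesis $\lambda_{r+1}(\hat\Sigma)>0$ made there is not needed.

### 3.1 Weighted principal component hyperplanes

For a parameter $w=(a,t)\in\mathbb R^d\times\mathbb R$, give the sample points the weights

$$c_i(w)=\frac{\exp(a^Ty_i-t\|y_i\|^2/2)}{Z(w)},\qquad
Z(w)=\sum_{j=1}^n\exp(a^Ty_j-t\|y_j\|^2/2).$$

The weighted mean and covariance

$$\mu(w)=\sum_{i=1}^n c_i(w)y_i,\qquad
\Sigma(w)=\sum_{i=1}^n c_i(w)y_iy_i^T-\mu(w)\mu(w)^T$$

are smooth functions of $w$, with $\mu(0)=0$ and $\Sigma(0)=\frac{n-1}{n}\hat\Sigma$. Differentiation gives $\nabla_a\log Z=\mu$ and $\nabla_a c_i=c_i(y_i-\mu)$, and hence $\nabla_a^2\log Z=\Sigma$.

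Expanding the squares in (1), we obtain

$$\log\hat p_h(x)=\text{const}-\frac{\|x\|^2}{2h^2}+\log Z(w_x),\qquad\text{where } w_x=\frac{(x,1)}{h^2}$$

and the constant does not depend on $x$. Therefore

$$h^2\nabla\log\hat p_h(x)=\mu(w_x)-x,\qquad
h^4\nabla^2\log\hat p_h(x)=\Sigma(w_x)-h^2I. \tag{4}$$

Let $P(w)$ be the orthogonal projector onto the leading eigenspace of $\Sigma(w)$, and define the *weighted PCA hyperplane*

$$S(w)=\mu(w)+\operatorname{range}P(w).$$

Thus $S(0)=S$. The next lemma shows that these objects are well-defined and vary in a Lipschitz manner near $w=0$. Its proof is the standard Frobenius norm argument for the inequality of Davis and Kahan (1970).

**Lemma 3.1** *There is a closed ball $W$ of positive radius centered at $w=0$ on which $\lambda_1(\Sigma(w))>\dots>\lambda_{r+1}(\Sigma(w))$ and on which $\mu$ and $P$ are Lipschitz.*

*Proof* Being smooth, $\mu$ and $\Sigma$ are Lipschitz on every ball. If $r=0$, then $P=0$ and we are done. Otherwise, Assumption 2.1 and continuity of eigenvalues give a ball $W$ and $\delta>0$ such that the stated ordering holds on $W$ and

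$$\lambda_r(\Sigma(w))-\lambda_{r+1}(\Sigma(w'))\ge\delta\quad\text{for all }w,w'\in W.$$

Let $\{u_i\}$ and $\{u'_j\}$ be orthonormal eigenbases of $\Sigma(w)$ and $\Sigma(w')$, with eigenvalues $\lambda_i$ and $\lambda'_j$ in decreasing order. Then

$$\begin{aligned}
u_i^T[P(w)-P(w')]u'_j&=(\mathbf 1_{i\le r}-\mathbf 1_{j\le r})\,u_i^Tu'_j,\\
u_i^T[\Sigma(w)-\Sigma(w')]u'_j&=(\lambda_i-\lambda'_j)\,u_i^Tu'_j .
\end{aligned}$$

Whenever the two indicators differ, $|\lambda_i-\lambda'_j|\ge\delta$. Squaring and summing over $i,j$ gives $\|P(w)-P(w')\|_F\le\delta^{-1}\|\Sigma(w)-\Sigma(w')\|_F$. □

**Lemma 3.2** *Let $B\subset\mathbb R^d$ be bounded. For all sufficiently large $h$ and all $x\in B$, we have $w_x\in W$, the matrix $\nabla^2\log\hat p_h(x)$ is negative definite and satisfies* (2a), *and*

$$x\in\mathcal R^r_{\log\hat p_h}\iff x\in S(w_x). \tag{5}$$

*Proof* Take $h$ so large that $w_x\in W$ for all $x\in B$ and $h^2>\max_{w\in W}\lambda_1(\Sigma(w))$. By (4) and Lemma 3.1, the Hessian is negative definite, satisfies (2a), and has leading eigenspace $\operatorname{range}P(w_x)$. The only remaining condition is (2c). By (4), it says that $x-\mu(w_x)\in\operatorname{range}P(w_x)$. □

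### 3.2 Obtaining both bounds from one projection

*Proof (Theorem 3.1)* The orthogonal projection of a point $s$ onto $S(w)$ is

$$G(w,s)=\mu(w)+P(w)[s-\mu(w)].$$

Choose $\rho>0$ such that $\|s\|\le\rho$ on $U$. Since $\mu$ and $P$ are bounded and Lipschitz on $W$, there is $L>0$ such that

$$\|G(w,s)-G(w',s)\|\le L\|w-w'\|\quad\text{for all }w,w'\in W,\ s\in U. \tag{6}$$

Put $B=\{x:\|x\|\le\rho+1\}$ and $C=L(\rho+2)$. Let $h$ be so large that Lemma 3.2 applies to $B$ and $h^2\ge C$. Then, for all $x,x'\in B$,

$$L\|w_x\|\le\frac C{h^2}\le1,\qquad
L\|w_x-w_{x'}\|=\frac{L}{h^2}\|x-x'\|\le\frac12\|x-x'\|. \tag{7}$$

First, let $x\in\mathcal R^r_{\log\hat p_h}\cap U$. By (5) we have $x=G(w_x,x)$. By (6) and (7), this point is within $C/h^2$ of $G(0,x)\in S$. This proves the first bound in (3).

Second, let $s\in S\cap U$, so that $s=G(0,s)$. Define $T(x)=G(w_x,s)$ for $x\in B$. By (6) and (7),

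$$\|T(x)-s\|\le\frac C{h^2}\le1,\qquad \|T(x)-T(x')\|\le\frac12\|x-x'\|.$$

Hence $T$ is a contraction of $B$ into itself, and its fixed point $x^*$ is within $C/h^2$ of $s$. Since $x^*=G(w_{x^*},s)$ lies on $S(w_{x^*})$, it is a ridge point by (5). This proves the second bound. □

*Remark 3.1* The exponent in (3) cannot be improved in general. Take $d=1$, $r=0$, $U=[-1,1]$ and the sample $-1,-1,2$. Then $S=\{0\}$ and $\mu(a,t)=2a-t+O(a^2+t^2)$. For large $h$, ridge points exist in $U$ by the theorem. They solve $x=\mu(w_x)$, which gives $x=-h^{-2}+O(h^{-4})$.

### 3.3 Superlevel sets

The other large-bandwidth result of Pulkkinen (2016, Theorem 3.2) also follows from Lemma 3.2, with convexity in place of connectedness. Log-concavity of $\hat p_h$ for large $h$ is itself well known (e.g. Bardet et al. 2015, Sect. 2.1).

**Corollary 3.1** *For all sufficiently large $h$, the set*

$$U_h=\{x\in\mathbb R^d:\hat p_h(x)\ge\min_i\hat p_h(y_i)\}$$

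*is compact and convex, and at each of its points $\nabla^2\log\hat p_h$ is negative definite and satisfies* (2a).

*Proof* Let $\rho=\max_i\|y_i\|$ and $B=\{x:\|x\|\le3\rho\}$. If $x\notin B$, then $\|x-y_j\|>2\rho\ge\|y_i-y_j\|$ for all $i,j$, and so $\hat p_h(x)<\hat p_h(y_i)$ for all $i$. Thus $U_h\subset B$ for every $h$. Lemma 3.2 gives the claim about the Hessian on all of $B$. Hence $U_h$ is a superlevel set of a continuous concave function on $B$, and so it is compact and convex. □

## 4 Extension to the density without the logarithm

In this section Definition 2.1 is applied to $\hat p_h$ itself. Write

$$g=x-\mu(w_x),\qquad M=\Sigma(w_x)+gg^T .$$

From (4) and the identity $\nabla^2p/p=\nabla^2\log p+\nabla\log p\,(\nabla\log p)^T$ we obtain

$$h^2\frac{\nabla\hat p_h(x)}{\hat p_h(x)}=-g,\qquad
h^4\frac{\nabla^2\hat p_h(x)}{\hat p_h(x)}=M-h^2I. \tag{8}$$

The term $gg^T$ does not vanish as $h\to\infty$, and it can change the order of the eigenvalues. Zhai et al. (2023, Example 8) exhibit this effect for a single Gaussian function. The following example shows that it persists for kernel densities with arbitrarily large bandwidth.

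*Example 4.1* Let $d=2$ and $r=1$, and take the four points $(\pm5,\pm4)$. Then $\Sigma(0)=\operatorname{diag}(25,16)$, and $S$ is the first coordinate axis. At $x=(0,b)$ with $b>3$, put $\tau=\tanh(4b/h^2)$. We have $\mu(w_x)=(0,4\tau)$ and $\Sigma(w_x)=\operatorname{diag}(25,16-16\tau^2)$, so that

$$g=(0,\;b-4\tau),\qquad M=\operatorname{diag}(25,\;16+b^2-8b\tau).$$

For large $h$, the second diagonal entry exceeds $25$. Then $g$ lies in the leading eigenspace of $M$, and $\lambda_2(M)=25<h^2$. By (8), $(0,b)\in\mathcal R^1_{\hat p_h}$. In particular, if $U$ is the convex hull of the sample, then $\operatorname{dist}(\mathcal R^1_{\hat p_h}\cap U,S)=4$ for all large $h$.

The first half of the theorem is therefore false for $\hat p_h$ unless $U$ is restricted. For $r\ge1$, define

$$\gamma=\lambda_r(\Sigma(0))-\lambda_{r+1}(\Sigma(0)).$$

The following corrected version is deduced from Theorem 3.1 in the Appendix.

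**Theorem 4.1** *Let $U\subset\mathbb R^d$ be compact. As $h\to\infty$,*

(a) $\operatorname{dist}(\mathcal R^r_{\hat p_h}\cap U,S)\to0$, *provided that $r=0$ or* $\operatorname{dist}(U,S)<\sqrt\gamma$;

(b) $\operatorname{dist}(S\cap U,\mathcal R^r_{\hat p_h})\to0$, *with no restriction on $U$.*

In Example 4.1 we have $\sqrt\gamma=3$, and the conclusion of (a) fails for $U=\{(0,0),(0,b)\}$ with any $b>3$. Hence the radius $\sqrt\gamma$ cannot be enlarged in general.

## 5 Comparison to other proofs

The steps of the proof in Pulkkinen (2016) are listed below, together with what replaces them.

- Lemma 7.1 of that paper gives three uniform limits for $\log\hat p_h$ and its derivatives. Its proof is omitted, with a reference to the Arzelà–Ascoli theorem. Here $h$ enters the smooth functions $\mu$ and $\Sigma$ only through $w_x$, so uniformity needs no separate argument.
- Lemmata 7.2 and 7.3 follow individual eigenvectors to the limit. Here only the projector $P$ is followed, so no signs need to be chosen.
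- Lemma 7.4 proves the first half by contradiction and passage to a subsequence. Here it is one application of (6).
- Lemma 7.5 proves the second half. It builds a continuous normal frame from an orthogonal Procrustes problem, writes the ridge equation in that frame, and uses the fact that an inward-pointing vector field on a disk has a zero. That fact is a form of Brouwer's theorem. Here the second half follows from (6) and the contraction principle.

Several ingredients of our proof have earlier sources. The identities (4) and the characterization behind (5) appear in Pulkkinen (2016, Theorem 3.1), and they were rederived above. The map $x\mapsto G(w_x,x)$ is the subspace constrained mean shift step of Ozertem and Erdogmus (2011). It fixes every ridge point, and it becomes a contraction once its second argument is frozen. Projection onto a hyperplane whose weights are centered at the projected point is familiar from moving least squares (Sober and Levin 2020).

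The closest use of a contraction known to us is that of Qiao and Yao (2026, Theorem 3.3). They construct log-density ridge points near a manifold in the opposite regime $h\to0$. They first restrict the ridge equation to a normal disk and show that the restricted equation is equivalent to the original one. That step is unnecessary here, because a fixed point of $T$ lies on its own weighted hyperplane by construction.

## 6 Conclusions and discussion

The convergence of KDPCA to the linear PCA was reduced to the fact that a weighted PCA hyperplane depends on its weights in a Lipschitz manner. Apart from calculus and linear algebra, the proof uses only continuity of eigenvalues and the contraction principle. It also gives the optimal general order $h^{-2}$, and iterating $T$ computes the required ridge point at a geometric rate.

The logarithm is essential to the result. Without it, the ridge set still approaches every point of the PCA hyperplane, but it can contain distant points for all large bandwidths. This does not affect the KDPCA algorithm, which works with $\log\hat p_h$ throughout.

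## Appendix

Here we prove Theorem 4.1. We use $g$ and $M$ from Sect. 4, and abbreviate $\Sigma=\Sigma(w_x)$, $P=P(w_x)$ and $E=\operatorname{range}P$. The verification of (2c) in part (b) follows Zhai et al. (2023, Lemma 2 and Theorem 3). Their ridge definition does not include (2a), which needs a separate argument.

*Proof (Theorem 4.1)* If $r=0$, both ridge sets require $g=0$, in which case $M=\Sigma$. The two sets are then equal by (4) and (8), and Theorem 3.1 applies. From now on, let $r\ge1$.

(a) As $h\to\infty$, we have $w_x\to0$ uniformly on $U$. Hence $\|(I-P)g\|$ tends uniformly to the distance from $x$ to $S$, and $\lambda_r(\Sigma)-\lambda_{r+1}(\Sigma)$ tends uniformly to $\gamma$. For all large $h$, it follows that

$$\|(I-P)g\|^2<\lambda_r(\Sigma)-\lambda_{r+1}(\Sigma)\quad\text{for all }x\in U. \tag{9}$$

Let $x\in\mathcal R^r_{\hat p_h}\cap U$, and let $F$ be the leading eigenspace of $M$. By (8) we have $g\in F$, so $F$ is invariant under $\Sigma=M-gg^T$. Thus $F$ and $F^\perp$ are spanned by eigenvectors of $\Sigma$, each of which lies in $E$ or in $E^\perp$.

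Suppose that $F\ne E$. As the dimensions agree, there are unit vectors $u\in F\cap E^\perp$ and $u'\in F^\perp\cap E$. Since $g^Tu'=0$ and $g^Tu=[(I-P)g]^Tu$, we obtain

$$\lambda_r(\Sigma)\le u'^T\Sigma u'=u'^TMu'\le u^TMu\le\lambda_{r+1}(\Sigma)+\|(I-P)g\|^2 .$$

This contradicts (9). Hence $g\in F=E$, and $x\in\mathcal R^r_{\log\hat p_h}$ by (5). The first bound in (3) now gives (a).

(b) Call $s\in S$ *generic* if $v_i^Ts\ne0$ for all $i\le r$. For such a point, put $M_0=\Sigma(0)+ss^T$. This matrix leaves $S$ and $S^\perp$ invariant. Its eigenvalues are at least $\lambda_r(\Sigma(0))$ on $S$ and at most $\lambda_{r+1}(\Sigma(0))$ on $S^\perp$.

Its eigenvalues on $S$ are also simple. Otherwise it would have an eigenvector in $S$ orthogonal to $s$. That vector would be an eigenvector of $\Sigma(0)$, and hence a multiple of some $v_i$ with $i\le r$, contrary to genericity. Thus $M_0$ satisfies (2a).

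By Theorem 3.1 with $U=\{s\}$, there are points $x_h\in\mathcal R^r_{\log\hat p_h}$ with $x_h\to s$. At these points $M\to M_0$, so by (8) the Hessian $\nabla^2\hat p_h(x_h)$ satisfies (2a) and (2b) for large $h$.

Moreover, $g\in E$ by (5). Therefore $M$ leaves $E$ invariant, has eigenvalues at least $\lambda_r(\Sigma)$ on $E$, and agrees with $\Sigma$ on $E^\perp$. Hence $E$ is the leading eigenspace of $M$, and (2c) holds as well. We conclude that $x_h\in\mathcal R^r_{\hat p_h}$ for all large $h$.

Finally, let $\varepsilon>0$. Generic points are dense in $S$, so the compact set $S\cap U$ is covered by finitely many balls of radius $\varepsilon/2$ with generic centers. For all large $h$, each center is at distance less than $\varepsilon/2$ from $\mathcal R^r_{\hat p_h}$. Thus $\operatorname{dist}(S\cap U,\mathcal R^r_{\hat p_h})<\varepsilon$. □
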